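\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ta}{\mathbf a}
\newcommand{\tb}{\mathbf b}
\newcommand{\tc}{\mathbf c}
\newcommand{\tp}{\mathbf p}
\newcommand{\tu}{\mathbf u}
\newcommand{\tv}{\mathbf v}
\newcommand{\uj}{\underline j}
\newcommand{\uk}{\underline k}
\newcommand{\ux}{\underline x}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\last}{\mathrm{last}}
\newcommand{\src}{\mathrm{src}}
\DeclareMathOperator{\im}{im}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Exact Criteria for Accelerating Array Loops\\ with Counter-Determined Addresses}
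\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To accelerate a loop is to define its transitive closure by a formula. Alberti, Ghilardi and Sharygina showed that \emph{local} array assignments are accelerated by $\Sigma^0_2$-assignments of Presburger arithmetic with free function symbols. We replace locality by conditions that are necessary as well as sufficient, for loops whose addresses depend only on counters with a Presburger closed form. Fix the accesses of such a loop, and let its guard and data operations vary and consult further read-only arrays. The acceleration is always a $\Sigma^0_2$-assignment iff the chains of dependent writes have bounded length. It is always first-order definable iff the chains of writes that are later overwritten have bounded length, and an $\exists\forall$-formula then suffices. If the counters have constant increments, the addresses are affine and each written array has one stride per direction, both conditions are decidable. In that setting we also decide whether an individual loop, with affine operations and a guard on the counters only, is accelerated by a $\Sigma^0_2$-assignment. Finally, for unguarded affine loops that scan each array through one window of fixed width, we characterize both kinds of definability by linear algebra.
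\end{abstract}

\section{Introduction}

The transitive closure of a first-order definable relation is seldom first-order definable. When it is, and the relation is the body of a loop, a model checker can replace all iterations of the loop by a single transition, called its \emph{acceleration}. It is therefore useful to know exactly where definability stops.

For array programs, the natural language is Presburger arithmetic with free unary function symbols. Alberti, Ghilardi and Sharygina \cite[Theorem~6.1]{AGS13} proved that in this language the acceleration of a \emph{local ground assignment} is a \emph{$\Sigma^0_2$-assignment}: it has an $\exists\forall$ guard, and it gives the new arrays by terms in the old ones. In a local assignment each array is scanned at one moving position, and no iteration reads a value written by an earlier one. None of the loops in Figure~\ref{fig:ex} is local.

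\begin{figure}[t]
\centering\small
\begin{tabular}{ll}
\texttt{Flip} & \texttt{while (i<j) \{ swap(a[i],a[j]); i++; j-{}-; \}}\\[3pt]
\texttt{Smooth} & \texttt{while (i<N) \{ (a[i],x) = (f(x,a[i],a[i+1]),a[i]); i++; \}}\\[3pt]
\texttt{Prefix} & \texttt{while (i<N) \{ a[i+1] = a[i]+a[i+1]; i++; \}}\\[3pt]
\texttt{TwoSums} & \texttt{while (i<N) \{ o[i] = z; z = z+x; x = x+a[i]; i++; \}}
\end{tabular}
\caption{Four non-local loops. Here \texttt{f} is any Presburger function.}\label{fig:ex}
\end{figure}

We keep the language of \cite{AGS13} and its assumption that the counters have a Presburger closed form. We allow any number of reads and writes, at any addresses that are Presburger functions of the counters. We make three contributions.

First, we find the exact substitute for locality (Theorem~\ref{thm:depth}). Fix the accesses of a loop, and let its guard and data operations vary and consult further read-only arrays. All the resulting accelerations are $\Sigma^0_2$-assignments iff the \emph{depth}, which measures chains of dependent writes, is finite. Local assignments have depth one. The accelerations are all first-order definable iff the \emph{hidden depth}, which counts only writes that are later overwritten, is finite. In that case they are \emph{implicit} $\Sigma^0_2$-assignments, where the new arrays may also occur on the right-hand sides. So a longer quantifier prefix gains nothing. The first condition covers \texttt{Flip} and \texttt{Smooth}, and the second covers \texttt{Prefix}.

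Second, we give decision procedures for loops with constant counter increments, affine addresses, and one stride per direction for each written array (Theorem~\ref{thm:decide}). Offsets between accesses may be symbolic. Both depth conditions are then decidable. For an \emph{individual} loop of this kind, with affine operations and a guard on the counters only, it is also decidable whether the acceleration is a $\Sigma^0_2$-assignment. This can happen even when the depth is infinite.

Third, we classify the unguarded affine loops that scan each array through one window of fixed width (Theorem~\ref{thm:sliding}). Such a loop is a linear system with inputs and outputs. Two polynomial-time tests on its matrices tell whether the acceleration is a $\Sigma^0_2$-assignment, is only an implicit one, or is not first-order definable. The positive answers survive the addition of any ground guard. For example, \texttt{TwoSums} has a definable acceleration, but loses it if \texttt{o[i] = z} is changed to \texttt{o[i] = x}.

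\medskip\noindent
{\it Related Work.}
For affine loops over integer variables, definability is governed by the finite monoid condition of Boigelot \cite{Boi03} and of Finkel and Leroux \cite{FL02}. Theorem~\ref{thm:sliding} extends that condition to arrays. Array loops have also been summarized by counter automata \cite{BHIKV09}, by under-approximations \cite{KLW13}, and in a logic with folds \cite{DHK16}. The sequels \cite{AGS14,AGS15} of \cite{AGS13} connect acceleration with decision procedures for quantified array formulae.

The closest recent work is by Frohn and Giesl \cite{FG26}. They go beyond locality by allowing a loop to read cells written in the preceding iteration. The writes to an array must all move in one direction, which excludes \texttt{Flip}. A right-hand side may not mix values carried from the preceding iteration with newly scanned cells, which excludes the other three loops of Figure~\ref{fig:ex}. They leave \texttt{Prefix} to future work \cite[Example~13]{FG26}. We show that it has no $\Sigma^0_2$-assignment, and that it is nevertheless accelerated exactly without extending the theory. Their method also uses multiplication and multi-dimensional arrays, which lie outside our language. The conditions of \cite{AGS13,FG26} are sufficient ones, and we know of no earlier exact criterion for array loops.

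Several of our tools are borrowed. The last-write function comes from Feautrier's dataflow analysis \cite{Fea91}, and a form of it is used in \cite{FG26}. Dependence chains go back to Karp, Miller and Winograd \cite{KMW67}. Kov\'acs and Voronkov \cite{KV09} generate invariants using the fact that a value which is never overwritten can be read off the final array. Our lower bounds use Cooper's quantifier elimination \cite{Coo72}, in the manner of the collapse theorems of database theory \cite{BL00}. Section~\ref{sec:sliding} uses Kalman's reachable and unobservable subspaces \cite{Kal63} and an eigenvector argument in the style of Hautus \cite{Hau69}.

Sections~\ref{sec:prelim} and~\ref{sec:repr} fix the logic and the class of loops. Section~\ref{sec:traces} introduces dependences and traces. Sections~\ref{sec:depth}--\ref{sec:sliding} prove the three theorems, and Section~\ref{sec:concl} lists what remains open. Two technical propositions are proved in the appendices.

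\section{Preliminaries}\label{sec:prelim}

Formulae are interpreted in $(\Z,0,1,+,<)$, expanded by free constants and by free unary function symbols, called \emph{arrays}.\footnote{The paper \cite{AGS13} works over $\N$. Theorem~\ref{thm:depth} holds there too, with the same proof; Proposition~\ref{prop:growth} transfers by relativizing quantifiers.} A set or function is \emph{Presburger} if it is definable without free symbols. As in \cite{AGS13}, Presburger functions may be used as function symbols. Thus terms may contain case distinctions and division by a fixed integer. Bold and underlined letters denote tuples. A \emph{ground} formula has neither quantifiers nor variables.

We use the decidability of Presburger arithmetic and three standard facts.
\begin{description}
\item[(P1)] Every Presburger set is, effectively, a finite disjoint union of sets
$\{\tp_0+\nu_1\tp_1+\dots+\nu_\ell\tp_\ell:\nu\in\N^\ell\}$
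with $\tp_1,\dots,\tp_\ell$ linearly independent \cite{GS66,ES69}. Apply this to the graph of a tuple of Presburger functions. Their domain splits into finitely many \emph{pieces}, each parametrized bijectively by some $\N^\ell$, on which arguments and values are affine in $\nu$ with integer coefficients. A function with finite range is constant on each piece.

\item[(P2)] Call a subset of $\N^\ell$ \emph{dense} if no nonzero polynomial vanishes on it. Finitely many Presburger functions on a dense Presburger set are all affine, with rational coefficients, on some dense subset. Indeed, one of the pieces in (P1) is dense. Its parametrization is injective with dense image, so it is invertible over $\Q$.

\item[(P3)] For a Presburger function $g(\tp,t)$ one can compute a modulus $P$, finitely many Presburger functions of $\tp$ called \emph{breakpoints}, and a finite list of rational affine expressions in $(\tp,t)$, with the following property. For each $\tp$ the breakpoints divide $\Z$ into intervals, and within an interval $g(\tp,\cdot)$ agrees on each residue class modulo $P$ with one expression of the list. If $g$ has finite range, the expressions are constants. To see this, eliminate quantifiers from the definitions of the pieces in (P1).
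\end{description}

Our negative results rest on the fact that arrays do not help a formula to name large numbers. The proof is in Appendix~\ref{app:growth}.

\begin{proposition}\label{prop:growth}
For every first-order formula $\Theta(\ta,\ux,z)$ there is a constant $K$ with the following property. Let $M\ge1$. Suppose that the arrays $\ta$ vanish outside $[-M,M]$, and that their values and the integers $\ux$ lie in $[-M,M]$. If exactly one integer $z$ satisfies $\Theta(\ta,\ux,z)$, then $|z|\le KM$.
\end{proposition}

\section{Representation of loops}\label{sec:repr}

A state $\tv$ consists of \emph{counters} $\tc$, arrays $\ta=a_1,a_2,\dots$, and further \emph{read-only} arrays and constants $\tb$. A scalar that holds data, like \texttt{x} in Figure~\ref{fig:ex}, is called a \emph{register}. We treat a register $x$ as an array accessed only at address $0$. This does not affect definability, since one passes between the two views by the substitutions $x\mapsto x(0)$ and $x(y)\mapsto x$, adding or dropping the requirement that the other cells are unchanged. We omit the program counter, which a loop does not change, and the conjunct $\tb'=\tb$.

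The acceleration of a transition $\tau(\tv,\tv')$ is $\tau^+=\bigvee_{n\ge1}\tau^n$. Following \cite{AGS13}, a \emph{$\Sigma^0_2$-assignment} is a transition equivalent to a formula
\begin{equation}\label{eq:format}
\exists\uk\,\big(\phi(\tv,\uk)\wedge\forall\uj\,\psi(\tv,\uk,\uj)\wedge\tc'=H(\tv,\uk)\wedge\ta'=\lambda y.\,G(\tv,\uk,y)\big),
\end{equation}
where $\phi,\psi$ are quantifier-free and $G,H$ are tuples of terms. If $\ta'$ is also allowed to occur in $\phi,\psi,G,H$, we speak of an \emph{implicit $\Sigma^0_2$-assignment}. Both are $\exists^*\forall^*$-formulae in $\tv,\tv'$, with no auxiliary arrays. The backward search of \cite{AGS13} needs the first format in order to compute preimages. The second is an exact first-order summary of the loop.

We also take two notions from \cite{AGS13}. A Presburger map $\tu$ on the counters is an \emph{iterator} if $\tc_t:=\tu^t(\tc)$ is a Presburger function of $(\tc,t)$. A Presburger function $\kappa$ is a \emph{selector} for $\tu$ if $t\mapsto\kappa(\tc_t)$ is injective on $\N$ for every $\tc$.

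\begin{definition}
An \emph{access pattern} consists of:
\begin{itemize}
\item an iterator $\tu$ that has a selector, and a Presburger condition $\gamma(\tc)$;
\item \emph{reads} $r_i=a_{h_i}(\rho_i(\tc))$ for $1\le i\le p$, and \emph{writes} to the cells $a_{k_j}(\omega_j(\tc))$ for $1\le j\le q$, where the \emph{addresses} $\rho_i,\omega_j$ are Presburger functions;
\item for each write $j$, a set $I_j\subseteq\{1,\dots,p\}$ of reads that it may use.
\end{itemize}
An \emph{instance} of the pattern is a ground assignment
\begin{equation}\label{eq:instance}
\gamma(\tc)\wedge\phi(\tc,\ta,\tb)\wedge\tc'=\tu(\tc)\wedge
\ta'=\ta\big[a_{k_j}(\omega_j(\tc))\leftarrow f_j\big]_{j=1,\dots,q}.
\end{equation}
Here $\phi$ is any ground formula. The \emph{operation} $f_j(\tc,\ta,\tb)$ is any term in which $\ta$ occurs only through the reads $r_i$ with $i\in I_j$. All the $f_j$ are evaluated in the old state, and the writes are then performed in the order $1,\dots,q$.
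\end{definition}

The addresses need not be selectors. The one selector that we require serves only to tell iterations apart in the lower bounds, and adding an iteration counter always provides it.

\section{Dependences and traces}\label{sec:traces}

Fix a pattern. A pair $(\tc,n)$ is \emph{admissible} if $n>0$ and $\gamma(\tc_t)$ holds for $0\le t<n$. Its \emph{events} are the pairs $(j,t)$ with $1\le j\le q$ and $0\le t<n$. The event $(j,t)$ is the execution of write $j$ in iteration $t$. Events are ordered by $t$ and then by $j$.

Let $\last_h(t,y)$ be the latest event before iteration $t$ that writes to $a_h(y)$, or $\bot$ if there is none. The \emph{source} of read $i$ in iteration $t$ is
$\src_i(t)=\last_{h_i}(t,\rho_i(\tc_t))$.
Since $\tu$ is an iterator, these are Presburger functions of their arguments and of $\tc$.

\begin{definition}
Let $(\tc,n)$ be admissible. A \emph{chain} is a sequence of events in which the predecessor of each event $(j,t)$, other than the first, is $\src_i(t)$ for some $i\in I_j$. An event $(j,t)$ is \emph{hidden} if it is overwritten, that is, if $\last_{k_j}(n,\omega_j(\tc_t))\ne(j,t)$.

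The \emph{depth} of the pattern is the supremum of the number of events in a chain, over all admissible pairs. The \emph{hidden depth} is the same supremum for chains all of whose events are hidden.
\end{definition}

\begin{example}\label{ex:depth}
A local ground assignment of \cite{AGS13} reads and writes each array $a_h$ at one selector $\kappa_h$. It may also read at idle counters $d$, and its guard then contains the conjuncts $\kappa_h(\tc)\neq d$. Take these conjuncts as $\gamma$. No read has a source, so the depth is $1$.

\texttt{Flip}, with $i<j$ as $\gamma$, also has depth $1$. \texttt{Smooth} has depth $2$. \texttt{Prefix} has infinite depth. Its hidden depth is $0$, as for every pattern that writes no cell twice. \texttt{TwoSums} has infinite hidden depth.\qed
\end{example}

\begin{definition}
A \emph{trace} for an instance $\tau$ is a tuple of terms $W_1(t),\dots,W_q(t)$, which may contain $n$, $\tv$ and $\ta'$, with the following property. Whenever $\tau^n(\tv,\tv')$ holds and $0\le t<n$, the event $(j,t)$ writes the value $W_j(t)$. The trace is \emph{explicit} if $\ta'$ does not occur in it.
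\end{definition}

A trace for $\tau$ remains a trace when the guard of $\tau$ is strengthened.

\begin{proposition}\label{prop:trace}
If $\tau$ has a trace, then $\tau^+$ is an implicit $\Sigma^0_2$-assignment. If $\tau$ has an explicit trace, then $\tau^+$ is a $\Sigma^0_2$-assignment.
\end{proposition}

\begin{proof}
Define the terms
\[
S_h^W(t,y)=\begin{cases}a_h(y)&\text{if }\last_h(t,y)=\bot,\\ W_j(t')&\text{if }\last_h(t,y)=(j,t'),\end{cases}
\]
and let $S^W_t$ be the tuple of arrays $\lambda y.\,S_h^W(t,y)$. We claim that $\tau^+$ is equivalent to
\begin{equation}\label{eq:acc}
\exists n>0\left(
\begin{aligned}
&\forall t\,\Big(0\le t<n\to\gamma(\tc_t)\wedge\phi(\tc_t,S^W_t,\tb)\wedge\bigwedge_jW_j(t)=f_j(\tc_t,S^W_t,\tb)\Big)\\
&\wedge\ \tc'=\tc_n\ \wedge\ \ta'=S^W_n
\end{aligned}\right).
\end{equation}
If $\tau^n(\tv,\tv')$ holds, then $S_t^W$ is the content of the arrays after $t$ iterations, for all $t\le n$. So \eqref{eq:acc} holds.

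Conversely, fix $\tv,\tv',n$ satisfying the body of \eqref{eq:acc}. We show by induction on $t<n$ that iteration $t$ of the run from $\tv$ is enabled and writes the values $W_j(t)$. If this holds for all earlier iterations, then $S_t^W$ is the content of the arrays at the start of iteration $t$. The first line of \eqref{eq:acc} is then exactly the statement for $t$. The second line now says that $\tv'$ is the state after $n$ iterations.
\end{proof}

\section{Accelerating assignments of finite depth}\label{sec:depth}

By Example~\ref{ex:depth}, part (a) of the next theorem contains \cite[Theorem~6.1]{AGS13}.

\begin{theorem}\label{thm:depth}
Let $\pi$ be an access pattern.
\begin{itemize}
\item[(a)] $\pi$ has finite depth iff $\tau^+$ is a $\Sigma^0_2$-assignment for every instance $\tau$ of $\pi$.
\item[(b)] The following are equivalent:
\begin{itemize}
\item[(i)] $\pi$ has finite hidden depth;
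\item[(ii)] $\tau^+$ is an implicit $\Sigma^0_2$-assignment for every instance $\tau$ of $\pi$;
\item[(iii)] $\tau^+$ is first-order definable for every instance $\tau$ of $\pi$.
\end{itemize}
\end{itemize}
In the positive cases, a formula of the form \eqref{eq:acc} can be computed from $\pi$ and $\tau$.
\end{theorem}

\begin{proof}
\emph{Finite depth.} Put
\[
W_j^0(t)=0,\qquad W^{k+1}_j(t)=f_j(\tc_t,S_t^{W^k},\tb).
\]
The operation $f_j$ uses only the reads in $I_j$. By induction on $k$, the term $W^k_j(t)$ is therefore the value written by $(j,t)$ whenever all chains ending in $(j,t)$ have at most $k$ events. If $k$ bounds the depth, $W^k$ is an explicit trace, and Proposition~\ref{prop:trace} applies.

\emph{Finite hidden depth.} An event that is not hidden leaves its value in the final array. Put $W^0_j(t)=a'_{k_j}(\omega_j(\tc_t))$ and
\[
W_j^{k+1}(t)=\begin{cases}f_j(\tc_t,S_t^{W^k},\tb)&\text{if $(j,t)$ is hidden},\\ W^0_j(t)&\text{otherwise.}\end{cases}
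\]
This is a term, because being hidden is a Presburger condition on $(\tc,n,t)$. Every $W^k$ is correct at the events that are not hidden. By induction on $k$, it is also correct at each hidden event such that all chains of hidden events ending there have at most $k$ events. If $k$ bounds the hidden depth, $W^k$ is a trace. This proves (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial.

For a given $k$, the statement that $k$ bounds the depth, or the hidden depth, is a Presburger sentence. So a bound can be found whenever there is one.

\emph{The converses.} One instance $\tau$ serves for both. Let $\kappa$ be a selector. Take read-only arrays $\mu_0,\dots,\mu_q$ and read-only constants $x,z$, and put
\[
f_j=\begin{cases}x&\text{if }\mu_j(\kappa(\tc))=p+1,\\ 2r_i&\text{if }\mu_j(\kappa(\tc))=i\in I_j,\\ 0&\text{otherwise,}\end{cases}
\qquad
\phi=\bigwedge_{i=1}^p\big(\mu_0(\kappa(\tc))=i\to r_i=z\big).
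\]
Consider an admissible pair $(\tc,n)$ with a chain $(j_1,t_1),\dots,(j_{k+1},t_{k+1})$, where $k\geq1$. Choose $i_l\in I_{j_{l+1}}$ with $\src_{i_l}(t_{l+1})=(j_l,t_l)$. The times $t_l$ increase strictly, so the numbers $y_l=\kappa(\tc_{t_l})$ are distinct. Set
\[
\mu_{j_1}(y_1)=p+1,\qquad \mu_{j_{l+1}}(y_{l+1})=i_l\quad(1\le l<k),\qquad \mu_0(y_{k+1})=i_k.
\]
Let all other entries of the $\mu_j$, and all entries of $\ta$, be $0$. Then $(j_l,t_l)$ writes $2^{l-1}x$ for $l\le k$, and every other event writes $0$. The guard $\phi$ is trivially true except in iteration $t_{k+1}$, where it says $z=2^{k-1}x$. Since $\tc_n$ determines $n$, the state has a $\tau^+$-successor with $\tc'=\tc_n$ iff $z=2^{k-1}x$.

Suppose that $\tau^+$ has the form \eqref{eq:format}. Deleting the equations for the new arrays gives a first-order formula saying that such a successor exists. Apply Proposition~\ref{prop:growth} to it. With the chain fixed, we get $2^{k-1}x\le Kx$ for all large $x$, where $K$ depends only on the formula. Hence $k$ is bounded and the depth is finite.

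Suppose instead that $\tau^+$ is first-order definable, and that all events of the chain are hidden. Every nonzero value is then overwritten, so the final arrays $\ta'$ are zero. With $\ta'=0$ and $\tc'=\tc_n$, the formula for $\tau^+$ holds iff $z=2^{k-1}x$. Proposition~\ref{prop:growth} again bounds $k$. This proves (iii)$\Rightarrow$(i).
\end{proof}

\begin{example}
For \texttt{Prefix}, formula \eqref{eq:acc} simplifies to
\[
\exists n>0\left(\begin{aligned}&i+n\le N\ \wedge\ i'=i+n\ \wedge\\ &a'=\lambda y.\,(\mathtt{if}\ i<y\le i+n\ \mathtt{then}\ a'(y-1)+a(y)\ \mathtt{else}\ a(y))\end{aligned}\right).
\]
The theorem applies equally to the body \texttt{a[i] = f(a[i-1],a[i-d],a[i/2]); i++}, for symbolic \texttt{d} and any Presburger function \texttt{f}.\qed
\end{example}

\section{Deciding acceleration for uniform patterns}\label{sec:decide}

Suppose that $\tu(\tc)=\tc+\delta$ for a constant vector $\delta\ne0$, and that all addresses are affine with integer coefficients. Each address then changes by a constant in every iteration. We call this constant its \emph{stride}.

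\begin{definition}
Such a pattern is \emph{uniform} if, for each array that is written, all positive strides of its accesses are equal and all negative strides are equal. An instance is \emph{affine} if $\phi$ is true, $\tb$ is empty, and
\[
f_j=g_j(\tc)+\sum_{i\in I_j}\alpha_{ji}(\tc)\,r_i,
\]
where $g_j,\alpha_{ji}$ are Presburger functions and the $\alpha_{ji}$ have finite range.
\end{definition}

There is no restriction on $\gamma$, on accesses of stride $0$, or on the distances between accesses. All four patterns in Figure~\ref{fig:ex} are uniform.

\begin{theorem}\label{thm:decide}
\begin{itemize}
\item[(a)] It is decidable whether a uniform pattern has finite depth, and whether it has finite hidden depth.
\item[(b)] Given an affine instance $\tau$ of a uniform pattern, it is decidable whether $\tau^+$ is a $\Sigma^0_2$-assignment. If it is, then $(\tau\wedge\phi)^+$ is a computable $\Sigma^0_2$-assignment for every ground guard $\phi$.
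\end{itemize}
\end{theorem}

Both parts reduce to a question about linear recurrences with symbolic delays. Let $\tp$ range over a Presburger set. A \emph{delay system} defines integer vectors $w(\tp,t)$, for $0\le t<\Lambda(\tp)$, by
\begin{equation}\label{eq:delay}
w(\tp,t)=g(\tp,t)+\sum_{e=1}^EM_e(\tp,t)\,w(\tp,t-\Delta_e(\tp)),\qquad w(\tp,t)=0\text{ for }t<0.
\end{equation}
The length $\Lambda\ge0$, the delays $\Delta_e\ge1$, the vector $g$ and the matrices $M_e$ are Presburger functions, and the $M_e$ have finite range. To \emph{solve} a recurrence will mean to decide whether its solution is a Presburger function of $(\tp,t)$, and to compute a definition if it is.

\begin{proposition}\label{prop:delay}
There is an algorithm that solves every delay system.
\end{proposition}

The proof is in Appendix~\ref{app:delay}. Both there and below we use the following operation of \emph{cutting}. Finitely many Presburger functions of $\tp$ divide $[0,\Lambda)$ into intervals, which we treat from left to right. If the solution is not Presburger on one of them, it is not Presburger at all, and we stop. Otherwise its contribution to the later intervals is a known Presburger function, which we add to $g$. So it suffices to solve the recurrence on one interval at a time.

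\begin{proof}[Proof of Theorem~\ref{thm:decide}]
\emph{Claim.} Let $\tp$ consist of an admissible pair $(\tc,n)$ and possibly further parameters. We can solve every recurrence on events of the form
\begin{equation}\label{eq:events}
w(j,t)=g_j(\tp,t)+\sum_{i\in I_j}\alpha_{ji}(\tp,t)\,w(\src_i(t)),\qquad w(\bot)=0,
\end{equation}
where $g_j,\alpha_{ji}$ are Presburger and the $\alpha_{ji}$ have finite range.

\emph{Proof of the Claim.} Suppose $\src_i(t)=(j,t')$. Let $\sigma$ be the stride of write $j$, and $\sigma'$ the stride of read $i$. Then $t'<t$ and
$\omega_j(\tc)+\sigma t'=\rho_i(\tc)+\sigma't$.
There are three cases, depending only on $i$ and $j$.
\begin{itemize}
\item If $\sigma=0$, write $j$ hits the same cell in every iteration. So $t-t'=1$.
\item If $\sigma\sigma'>0$, then $\sigma=\sigma'$ by uniformity. So $t-t'=(\omega_j(\tc)-\rho_i(\tc))/\sigma$.
\item If $\sigma\ne0$ and $\sigma\sigma'\le0$, the weighted mean $\theta=(|\sigma|t'+|\sigma'|t)/(|\sigma|+|\sigma'|)$ is a rational affine function of $\tc$ alone. It satisfies $t'\le\theta<t$.
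\end{itemize}
Cut $[0,n)$ at the points $\lfloor\theta\rfloor+1$ from the third case. Dependences of that kind then always come from an earlier interval. In the first two cases the delay depends only on $\tc$, and whether the dependence is present at time $t$ is a Presburger condition, which we put into $M_e$. (Where the quotient in the second case is not a positive integer, take delay $1$ and matrix $0$.) Each interval thus carries a delay system, and Proposition~\ref{prop:delay} proves the Claim.

\emph{Part (a).} Let $\chi(j,t)$ be $1$ for the depth, and the indicator of being hidden for the hidden depth. Consider
\[
w(j,t)=\chi(j,t)\Big(1+\sum_{i\in I_j}w(\src_i(t))\Big).
\]
If the relevant chains have at most $k$ events, unfolding this equation $k$ times shows that $w$ is Presburger and bounded. Conversely, $w\ge k$ at the end of a relevant chain of $k$ events. So the depth in question is finite iff $w$ is Presburger and bounded. The Claim decides the first property. The second is then a Presburger sentence.

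\emph{Part (b).} For admissible $(\tc,n)$, the run of length $n$ exists for all initial arrays. The event $(j,t)$ writes a value of the form
\begin{equation}\label{eq:coeff}
\beta_j(\tc,t)+\sum_{h}\sum_{y\in\Z}\beta_{jh}(\tc,t,y)\,a_h(y),
\end{equation}
with finitely many nonzero summands. We show that $\tau^+$ is a $\Sigma^0_2$-assignment iff
\begin{equation}\label{eq:crit}
\text{all $\beta_j,\beta_{jh}$ are Presburger, and }\ \sup_{j,\tc,t}\ \sum_{h,y}|\beta_{jh}(\tc,t,y)|<\infty.
\end{equation}

Assume \eqref{eq:crit}. The boundedly many addresses $y$ with a nonzero coefficient can be listed by Presburger functions of $(\tc,t)$. Multiplication by a bounded coefficient is a case distinction. So \eqref{eq:coeff} is an explicit trace, and Proposition~\ref{prop:trace} applies to every $\tau\wedge\phi$.

Conversely, let $\tau^+$ have the form \eqref{eq:format}. After $t\ge1$ iterations, the cell $a_h(y)$ holds $z$ iff some $\uk$ satisfies the guard of \eqref{eq:format} together with $H(\tv,\uk)=\tc+t\delta$ and $z=G_h(\tv,\uk,y)$. Hence the value \eqref{eq:coeff} is first-order definable from $\ta,\tc,t$. Substitute for $\ta$ the zero arrays, and then the arrays whose only nonzero entry is $a_h(y)=1$. This shows that $\beta_j$ and $\beta_j+\beta_{jh}$ are Presburger. Next fix $j,\tc,t$ and put $a_h(y)=L\operatorname{sign}\beta_{jh}(\tc,t,y)$. For large $L$, Proposition~\ref{prop:growth} gives
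$\big|\beta_j+L\sum_{h,y}|\beta_{jh}|\big|\le KL$.
So the sum is at most $K$, which proves \eqref{eq:crit}.

It remains to decide \eqref{eq:crit}. The $\beta_j$ satisfy a recurrence \eqref{eq:events}. For each $h$ so do the $\beta_{jh}$, with $y$ as a further parameter: the inhomogeneous term collects the reads of $a_h(y)$ that have no source. The Claim decides whether these functions are Presburger. If they are, boundedness of their values is a Presburger sentence. Finally, apply (P3) to the indicator of $\beta_{jh}\ne0$, with $y$ as the distinguished variable. The sets $\{y:\beta_{jh}(\tc,t,y)\ne0\}$ have unbounded size iff they contain arbitrarily long progressions of difference $P$. This too is a Presburger sentence.
\end{proof}

\begin{example}
The body \texttt{x = x+a[i+d]-a[i]; i++}, with $d>0$, has infinite depth. After $n$ iterations the register holds
\[
x+\sum_{0\le y<d}a(i+n+y)-\sum_{0\le y<d}a(i+y).
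\]
So \eqref{eq:crit} holds if $d$ is a numeral, and fails if $d$ is an idle counter.\qed
\end{example}

\section{Accelerating sliding assignments}\label{sec:sliding}

When the offsets are constant, we can also settle first-order definability for individual loops.

\begin{definition}
A \emph{sliding assignment} is an affine instance of a uniform pattern such that: (i) $\gamma$ is true; (ii) each $f_j$ is affine in the counters and the reads, with constant integer coefficients; (iii) for each array other than a register, all addresses have nonzero stride and differ from one another by constants.
\end{definition}

We first write a sliding assignment as a linear system. For an array of stride $\sigma\neq0$, choose a \emph{window}: an interval of at least $|\sigma|$ cells that contains all accessed cells and moves by $\sigma$ in each iteration. Its $|\sigma|$ \emph{leading} cells belong to no earlier window. Its $|\sigma|$ \emph{trailing} cells belong to no later window. These two sets may overlap. Define three vectors:
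\begin{itemize}
\item $U_t$ lists the leading cells at the start of iteration $t$;
\item $X_t\in\Z^m$ lists the counters, the registers and the other window cells at that moment;
\item $Y_t$ lists the trailing cells at the end of iteration $t$.
\end{itemize}
The non-trailing cells of one window are the non-leading cells of the next. So there are integer matrices and vectors with
\begin{equation}\label{eq:system}
X_{t+1}=AX_t+BU_t+\beta,\qquad Y_t=CX_t+DU_t+\beta'.
\end{equation}
Leading cells still hold their initial values, so $U_t$ is a tuple of terms in $\ta,\tc,t$. Trailing cells are never written again, so in a run of length $n>t$ the vector $Y_t$ is a tuple of terms in $\ta',\tc,t$.

Let $\Phi$ be the product of the distinct cyclotomic polynomials that divide the characteristic polynomial of $A$. Define two $A$-invariant subspaces of $\Q^m$:
\[
\cN=\bigcap_{0\le k<m}\ker CA^k,\qquad \cW=\im\Phi(A)+\sum_{0\le k<m}\im A^kB.
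\]
By the Cayley--Hamilton theorem, letting $k$ range over $\N$ gives the same spaces. The space $\cN$ is the part of the state that never shows in the outputs. Modulo $\cW$, the state ignores the inputs and $A$ is periodic.

\begin{theorem}\label{thm:sliding}
Let $\tau$ be a sliding assignment.
\begin{itemize}
\item[(a)] $\tau^+$ is a $\Sigma^0_2$-assignment iff $A$ is nilpotent on $\cW$.
\item[(b)] $\tau^+$ is first-order definable iff it is an implicit $\Sigma^0_2$-assignment iff $A$ is nilpotent on $\cN\cap\cW$.
\end{itemize}
In the positive cases, $(\tau\wedge\phi)^+$ has a computable definition in the same format for every ground guard $\phi$. Both conditions can be tested in time polynomial in the size of $A,B,C$.
\end{theorem}

\begin{proof}
We prove (b) in three steps and then indicate the changes for (a).

\emph{Step 1: nilpotency gives a trace.} If $A$ is nilpotent on $\cN\cap\cW$, the rows of $A^m$ lie in $(\cN\cap\cW)^\perp=\cN^\perp+\cW^\perp$. So there are rational matrices $L_k,F$ with
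\begin{equation}\label{eq:split}
A^m=\sum_{k<m}L_kCA^k+F,\qquad F\Phi(A)=0,\qquad FA^kB=0\quad(k\ge0).
\end{equation}
Unrolling \eqref{eq:system} gives
\begin{equation}\label{eq:unroll}
X_{t+k}=A^kX_t+\sum_{l<k}A^{k-1-l}(BU_{t+l}+\beta).
\end{equation}
Choose $P\geq 1$ such that $\Phi(z)$ divides $z^P-1$. Then $FA^P=F$. Writing $\varrho=t\bmod P$, we obtain
\[
FX_t=FA^{\varrho}X_0+\lfloor t/P\rfloor\sum_{l<P}FA^l\beta+\sum_{l<\varrho}FA^l\beta .
\]
Up to a fixed denominator, this is a Presburger function of $X_0$ and $t$. By \eqref{eq:system} and \eqref{eq:unroll}, $CA^kX_t$ is $Y_{t+k}$ minus a fixed affine function of $U_t,\dots,U_{t+k}$.

Substitute \eqref{eq:split} into \eqref{eq:unroll} with $k=m$. This expresses $X_{t+m}$ as a fixed rational affine function of $FX_t$ and of the vectors $U_{t+k},Y_{t+k}$ with $k<m$. Denominators are handled by exact division by a fixed integer. Hence $X_t$ is given by terms in $\tv,\ta',t$ for $m\le t\le n$. For $t<m$, use \eqref{eq:unroll} from $X_0$. The values written in iteration $t$ are affine in $X_t$ and $U_t$, so we have a trace. Proposition~\ref{prop:trace} applies to every $\tau\wedge\phi$.

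\emph{Step 2: definability bounds the growth.} Suppose that $\tau^+$ is first-order definable. We show that there is a constant $K'$ such that, for all $n\ge1$, all solutions of $\xi_{t+1}=A\xi_t+B\eta_t$ satisfy
\begin{equation}\label{eq:stable}
\|\xi_n\|\le K'\mu,\qquad\text{where }\mu=\max_{t<n}\{\|\xi_0\|,\|\eta_t\|,\|C\xi_t\|\}
\end{equation}
and $\|\cdot\|$ is the maximum norm.

For a run of length $n$, let $\ta^\circ$ be the final arrays with the cells listed in $X_n$, registers included, reset to $0$. The addresses of these cells are terms in $\tc,n$. For each coordinate $i$, the following is therefore a first-order condition on $\ta,\ta^\circ,\tc,n,z$:
\begin{quote}
some $\zeta\in\Z^m$ with $\zeta_i=z$ has counter part $\tc+n\delta$ and, when written into $\ta^\circ$, gives a $\tau^+$-successor of $(\tc,\ta)$.
\end{quote}
Since $\tau$ is deterministic and $\delta\ne0$, its only solution $z$ is the $i$-th coordinate of $X_n$.

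Fix $n$ and an integer solution $(\xi_t,\eta_t)$. Run $\tau$ with $X_0=L\xi_0$ and $U_t=L\eta_t$ for $t<n$, and with all other cells $0$. This is possible because these data occupy distinct cells. As $L\to\infty$,
\[
X_t=L\xi_t+O(1),\qquad Y_t=L(C\xi_t+D\eta_t)+O(1).
\]
The nonzero entries of $\ta$ and $\ta^\circ$ are coordinates of $X_0$, or of $U_t$ or $Y_t$ with $t<n$. Their addresses are within $O(1)$ of fixed linear functions of $\tc$, and $\tc$ is part of $X_0$. So Proposition~\ref{prop:growth} applies with $M=K_1L\mu+O(1)$, where $K_1$ depends only on $\tau$ and the windows. Dividing its conclusion by $L$ and letting $L\to\infty$ gives \eqref{eq:stable}.

By homogeneity and continuity, \eqref{eq:stable} extends to real solutions. After doubling $K'$, it holds for complex solutions too.

\emph{Step 3: bounded growth gives nilpotency.} Assume \eqref{eq:stable}. Let $v$ be a complex eigenvector of $A$ on $\cN\cap\cW$, with eigenvalue $\lambda\neq0$. Then $Cv=0$. The solution $\xi_t=\lambda^tv$, $\eta_t=0$ shows that $|\lambda|\le1$. The subspace is rational, so the same bound holds for all conjugates of the algebraic integer $\lambda$. By Kronecker's theorem $\lambda$ is a root of unity, and so $\Phi(\lambda)=0$.

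Both $\Phi(z)$ and $z^k-\lambda^k$ are divisible by $z-\lambda$. Over $\mathbb C$ we therefore have $\cW\subseteq\im(A-\lambda I)+\im B$. Write $v=(A-\lambda I)v'+B\eta$, and put
\[
\xi_t=\lambda^tv'+t\lambda^{t-1}v,\qquad \eta_t=\lambda^t\eta.
\]
Then $A\xi_t+B\eta_t=\lambda^t(v+\lambda v')+t\lambda^tv=\xi_{t+1}$. The vectors $\eta_t$ and $C\xi_t=\lambda^tCv'$ are bounded, while $\xi_t$ is not. This contradicts \eqref{eq:stable}. So $A$ has no nonzero eigenvalue on $\cN\cap\cW$, and (b) follows.

\emph{Part (a).} If $A$ is nilpotent on $\cW$, we can take all $L_k=0$ in \eqref{eq:split}. The trace of Step~1 is then explicit. Conversely, if $\tau^+$ has the form \eqref{eq:format}, then $X_n$ is first-order definable from $\ta,\tc,n$ alone, as in the proof of Theorem~\ref{thm:decide}(b). Step~2 without $\ta^\circ$ gives \eqref{eq:stable} with $C$ replaced by $0$. Step~3 then applies with $\Q^m$ in place of $\cN$.

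\emph{Complexity.} A root of unity of degree at most $m$ has order at most $2m^2$. So $\Phi$ is the least common multiple of the greatest common divisors of the characteristic polynomial with $z^k-1$, for $k\le2m^2$. The rest of the test is linear algebra over $\Q$.
\end{proof}

If there are only counters and registers, both conditions say that $A^m\Phi(A)=0$. This means that the powers of $A$ form a finite monoid, as in \cite{Boi03,FL02}.

\begin{example}
The guard $i<N$ does not affect definability. It can be added by the theorem, and removed by quantifying $N$ existentially.

For \texttt{Prefix}, take $X=(i,x)$ with $x=a(i)$. Then $A=I$, $\cW=\langle e_x\rangle$ and $\cN=\langle e_i\rangle$. Its acceleration is an implicit $\Sigma^0_2$-assignment and is not a $\Sigma^0_2$-assignment.

For \texttt{TwoSums}, take $X=(i,x,z)$, so that $A(i,x,z)=(i,x,z+x)$. Then $\cW=\langle e_x,e_z\rangle$ and $\cN=\langle e_i\rangle$. The verdict is the same, although the hidden depth is infinite. If the loop stores \texttt{x} in \texttt{o[i]} instead, then $\cN\cap\cW=\langle e_z\rangle$ and $Ae_z=e_z$. The acceleration is then not first-order definable.\qed
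\end{example}

\begin{example}\label{ex:rotate}
With symbolic offsets, growth is no longer the only obstacle. The body \texttt{swap(a[i],a[j]); i++; j++} only permutes values. Start it with $i=0$, $j=d\ge1$, and the array whose only nonzero entry is $a(0)=1$. After $n$ iterations this entry is at address $d\lceil n/d\rceil$, which equals $n$ iff $d$ divides $n$. A first-order definition of the acceleration would therefore give a Presburger definition of divisibility, and there is none.\qed
\end{example}

\section{Conclusion and Future Work}\label{sec:concl}

For loops with counter-determined addresses, depth and hidden depth say exactly which access patterns can be accelerated for all guards and operations. Both conditions are decidable for uniform patterns. For individual affine instances, we decided the existence of a $\Sigma^0_2$-assignment in the uniform case, and first-order definability in the sliding case.

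Two questions remain open. The first is whether finite depth is decidable when a written array has several strides of the same sign. The second is whether first-order definability is decidable for all affine instances of uniform patterns; Example~\ref{ex:rotate} shows that a growth criterion cannot suffice. We have not implemented the procedures, and we claim no bound on the size of the formulae they produce.

\appendix

\section{Proof of Proposition~\ref{prop:growth}}\label{app:growth}

Replace Presburger function symbols by their definitions and unnest terms. We may then assume that every atom of $\Theta$ is a linear inequality or has the form $a(y)=y'$, with $y,y'$ variables.

\emph{Claim.} For each subformula there are constants $K,P\geq1$ with the following property. For all $M$ and $\ta$ as in the statement, the subformula is equivalent to a Boolean combination of linear congruences modulo $P$ and of integer inequalities $\sum_i\alpha_iy_i\le\beta$ with $|\alpha_i|\le K$ and $|\beta|\le KM$. The size of this combination may depend on $\ta$ and $M$.

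\emph{Proof of the Claim.} We use induction on the subformula. The atom $a(y)=y'$ is equivalent to
\[
(|y|>M\wedge y'=0)\ \vee\bigvee_{|k|\le M}(y=k\wedge y'=a(k)).
\]
Inequalities and Boolean connectives are immediate.

Consider $\exists y\,\psi$, where $\psi$ has constants $K,P$. Put $L=K!$ and $y^*=Ly$. Multiply each inequality in which $y$ has coefficient $\alpha\ne0$ by $L/|\alpha|$. Multiply each congruence, and its modulus, by $L$. Add the condition that $L$ divides $y^*$. Now $y^*$ occurs only in congruences modulo $LP$ and in inequalities $y^*\le e$ or $y^*\ge e$. Here $e$ ranges over finitely many affine forms in the other variables, with coefficients bounded by $LK$ and constant terms bounded by $LKM$. Include $0$ among these forms.

A solution $y^*$ at distance more than $LP$ from every $e$ can be moved by $LP$ towards the nearest one without changing the truth value of any atom. So if there is a solution, there is one of the form $e+\varrho$ with $|\varrho|\le LP$. Replace the quantifier by the disjunction of these substitutions. The result satisfies the Claim with constants $2LK+LP$ and $LP$.

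To finish, apply the Claim to $\Theta$ and substitute the values of $\ux$. Let $\ell$ be the length of $\ux$. On each of the two rays $|z|>(\ell+1)KM$, all inequalities have constant truth values. So $\Theta$ is $P$-periodic in $z$ on each ray, and a unique solution cannot lie there.\qed

\section{Proof of Proposition~\ref{prop:delay}}\label{app:delay}

We use induction on the number $E$ of delays in \eqref{eq:delay}. If $E=0$, then $w=g$. Let $E>0$ and $\Delta=\max_e\Delta_e$. We may split the parameter set into finitely many Presburger parts, and we may cut as in Section~\ref{sec:decide}. After a cut and a shift of the origin, each interval carries a delay system with the same delays. The earlier intervals change $g$ only during the first $\Delta$ steps.

\medskip\noindent\emph{Normal form.}
Cut at the breakpoints of $g$ and of the $M_e$. We may then assume that, for some $P$ and each $\tp$:
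\begin{itemize}
\item $M_e(\tp,t)$ depends only on $t\bmod P$;
\item for $t\ge\Delta$, the function $g(\tp,t)$ agrees on each residue class modulo $P$ with one affine expression from a finite list.
\end{itemize}
Extend $M_e$ and $g$ to all $t\ge0$ so that this remains true. Use the first expression of the list that fits, and use $0$ where nothing is prescribed. Multiply $g$ by a common denominator of the list, so that it stays integer-valued. Now $w$ is defined for all $t\ge0$, and for $t<\Lambda$ it has only been multiplied by a constant. Finally, replace $P$ by a multiple that is also a modulus for the extended $g$ in (P3).

Put $\Gamma(s)=\sum_{t\ge0}g(\tp,t)s^t$. The coefficient of $s^t$ in $(1-s^P)^2\Gamma$ is $g(t)-2g(t-P)+g(t-2P)$, where $g$ is $0$ at negative times. It vanishes for $t\ge\Delta+2P$. It also vanishes unless $t$ is within $2P$ of $0$ or of a breakpoint. So $(1-s^P)^2\Gamma$ is a polynomial of degree less than $\Delta+2P$ with a bounded number of terms. List these terms by increasing exponent, padding with zeros. Their exponents and coefficients are Presburger functions of $\tp$.

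By (P1), we may assume that the parameter is $\nu\in\N^\ell$, and that these exponents and coefficients, the delays and $\Lambda$ are affine in $\nu$ with integer coefficients. We may also assume that the following data do not depend on $\nu$: the matrices $M_e(\varrho)$ for $\varrho\in\Z/P\Z$, the residues modulo $P$ of the exponents and delays, and an index $e$ with $\Delta=\Delta_e$. The affine forms $\Lambda$ and $\Delta$ have nonnegative coefficients, because they are nonnegative on $\N^\ell$.

\medskip\noindent\emph{Case 1: every $\nu_i$ that occurs in $\Lambda$ occurs in $\Delta$.}
Since $\Delta\ge1$, we can compute an integer $K$ with $\Lambda\le K\Delta$. Cut into $K$ intervals of length at most $\Delta$. On each of them the term with delay $\Delta$ refers only to earlier times outside the interval, so it disappears from the system. The induction hypothesis applies.

\medskip\noindent\emph{Case 2: some $\nu_i$ occurs in $\Lambda$ and not in $\Delta$.}
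For every $K$, the set $\{\nu:\Lambda>K\Delta\}$ is dense. Indeed, whatever the other coordinates are, it contains all large values of $\nu_i$.

Let $F_\varrho=\sum_{t\equiv\varrho}w(\nu,t)s^t$, and let $\Gamma_\varrho$ be the corresponding part of $\Gamma$. Then
\[
F_\varrho=\Gamma_\varrho+\sum_eM_e(\varrho)\,s^{\Delta_e}F_{\varrho-\Delta_e}\qquad(\varrho\in\Z/P\Z).
\]
Consider the unique factorization domain
\[
R=\Q[\nu_1,\dots,\nu_\ell][s^{\pm1},z_1^{\pm1},\dots,z_\ell^{\pm1}].
\]
We read $z_i$ as $s^{\nu_i}$. An element of $R$ is then a finite formal sum of terms $c(\nu)s^{\varepsilon(\nu)}$, with $c$ a polynomial and $\varepsilon$ an integer affine form, and it can be evaluated at any $\nu$.

Let $F$ be a component of $\sum_\varrho F_\varrho$; we treat the components separately. Cramer's rule gives $N,Q\in R$ with $F=N/Q$ at every $\nu$. Here $Q$ is $(1-s^P)^2$ times the determinant of the system. At every $\nu$, both $N$ and $Q$ are polynomials in $s$ of degree at most $K_0\Delta$, for a fixed integer $K_0$. Also $Q(0)=1$, because all delays are positive.

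\emph{Claim.} If the coefficient of $s^t$ in $F$ is a Presburger function of $(\nu,t)$ for $t<\Lambda$, then
\begin{equation}\label{eq:test}
(1-s^{P'})^2N/Q\in R\quad\text{for some }P'\ge1.
\end{equation}

\emph{Proof of the Claim.} By (P3), there are $P'$ and $H$ such that, for every $\nu$, the series $T=(1-s^{P'})^2F$ has at most $H$ nonzero coefficients below $\Lambda$. Put $N'=(1-s^{P'})^2N$ and $d=(K_0+2P')\Delta$. We have $QT=N'$, the degrees of $Q$ and $N'$ are at most $d$, and $Q(0)=1$. So each coefficient of $T$ beyond degree $d$ is a linear combination of the preceding $d$ coefficients.

Suppose $\Lambda>(H+2)d$. One of the $H+1$ intervals $(kd,(k+1)d]$, with $1\le k\le H+1$, contains no exponent of $T$. All later coefficients then vanish. Thus, on a dense Presburger set of parameters, $T$ is a polynomial with at most $H$ terms, all of degree less than $\Lambda$. Its exponents and coefficients are Presburger functions of $\nu$. By (P2), they are rational affine functions on a dense subset $S$.

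Use these affine functions to expand $QT-N'$ formally as $\sum_\varepsilon c_\varepsilon(\nu)s^{\varepsilon(\nu)}$, over distinct rational affine forms $\varepsilon$. This sum vanishes at every $\nu\in S$. Remove from $S$ the points where two of the forms agree. The remaining set is still dense, and every polynomial $c_\varepsilon$ vanishes on it. So all $c_\varepsilon$ are zero, and $QT=N'$ holds formally.

All exponents in $Q$ and $N'$ are integer forms. The identity therefore remains true when we delete from $T$ the terms whose exponents are not integer forms. What remains of $T$ lies in $R$, which proves the Claim.

\medskip
Condition \eqref{eq:test} is decidable. Reduce $N/Q$ to lowest terms. The condition holds iff the denominator is, up to a unit, a polynomial in $s$ alone whose roots are roots of unity of multiplicity at most two. If the test fails, $w$ is not Presburger.

If the test succeeds, write $(1-s^{P'})^2N/Q=\sum_\varepsilon c_\varepsilon(\nu)s^{\varepsilon(\nu)}$. For every $\nu$, the coefficient of $s^t$ in $F$ is
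\[
\sum_{\substack{\varepsilon:\ \varepsilon(\nu)\le t\\ \varepsilon(\nu)\equiv t\ (\mathrm{mod}\ P')}}c_\varepsilon(\nu)\Big(\frac{t-\varepsilon(\nu)}{P'}+1\Big).
\]
Use (P1) to split $\{(\nu,t):0\le t<\Lambda\}$ into pieces on which the set of summands is fixed. On each piece the coefficient is a known integer-valued polynomial in the coordinates of the piece. If all these polynomials have degree at most one, they give a Presburger definition. If one has higher degree, it agrees with no affine function on a dense set, so by (P2) the solution is not Presburger. This completes the induction.\qed

\end{document}
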